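# Weakly-Supervised Disentanglement Without Derivatives

Claude

*Autonomous unpublished manuscript*

## Abstract

Two observations that agree in a hidden random subset of their factors of variation carry information that a single observation lacks. Locatello et al. (2020) showed that such pairs determine the factors up to permutation and coordinate-wise reparameterization. We give a short elementary proof of their theorem. First, by applying the transition between paired observations twice, we show that the data determine which observations have at least one factor in common. Second, by a construction with $d+2$ points, we show that this relation determines all $d$ factors. The proof takes no derivatives, needs no densities or connected supports, and never matches the hidden subsets of one model with those of another. The same idea extends the theorem to measurable generators and to a random, unknown number of changes.

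## 1. Introduction

Disentangled representation learning seeks to recover independent factors of variation $z$ from observations $x=g^\star(z)$. For nonlinear $g^\star$, independent samples of $x$ do not suffice (Hyvärinen & Pajunen, 1999; Locatello et al., 2019). Locatello et al. (2020, Theorem 1) proved that pairs do suffice, if the second observation keeps a random subset $S$ of the factors of the first and redraws the rest.

The difficulty is that $S$ is hidden. The data form a mixture over the values of $S$, and a candidate model explains them by a mixture of its own. The original proof studies each component through submanifolds and Jacobians, matches the components of the two mixtures, and then shows that the matching respects intersections.

We avoid all three tasks by asking only one question about two observations: *do they have any factor in common?* Our contributions are as follows.

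- We prove the theorem in full by showing that both models answer this question identically, and that the answers determine the factors. The proof (Appendix A) invokes no result from the literature.
- Separately, we adapt the argument to remove continuity of the generator and knowledge of the number of changes. We also weaken the assumption on $S$ to one that is necessary in this generality (Appendix B).

## 2. Related work

Identifiability from pairs has been extended in several directions. Von Kügelgen et al. (2021) identify a fixed block of shared factors. Yao et al. (2024) treat many views and list weakly-supervised disentanglement among their special cases. In their setting each set of views has a fixed shared block, and the latents have a smooth density on an open, simply connected domain. Brehmer et al. (2022) allow causally dependent factors under hidden single-factor interventions, and match mixture components through the submanifolds that carry them. Ahuja et al. (2022) study sparse additive perturbations.

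Several of our ingredients have precedents. That two successive resamplings preserve the intersection of their kept sets is a standard property of product measures, familiar from the decomposition of Efron & Stein (1981). For annotated sets, Shu et al. (2020) have a corresponding intersection rule in their calculus of disentanglement. Using continuity to pass from almost all pairs to all pairs is also standard (von Kügelgen et al., 2021).

Our combinatorial step describes the isomorphisms between direct products of complete graphs. For finite graphs this is classical (Hammack et al., 2011; see also Akhtar et al., 2009), and we claim no novelty for the statement. We prove the version we need directly. Zhang et al. (2026) also use product structure to identify coordinates, in a discrete model with a measurement graph. What we have not seen elsewhere is the reduction from unannotated pairs to the relation of having a common factor.

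## 3. Generative models

**Weakly-supervised generative model.** Write $[d]=\{1,\dots,d\}$. Let $p(z_1),\dots,p(z_d)$ be continuous distributions on $\mathbb R$, by which we mean only that they have no atoms. Their supports $\mathcal Z_i$ are therefore infinite. The prior $p(z)=\prod_i p(z_i)$ has support $\mathcal Z=\prod_i\mathcal Z_i$.

Let $p(S)$ be a distribution on the subsets of $[d]$ of size $d-k$, and let $g^\star:\mathcal Z\to\mathcal X\subseteq\mathbb R^m$ be a bijection. A pair is generated by

$$z\sim p(z),\qquad \tilde z\sim p(z),\qquad S\sim p(S)\qquad\text{independently},\tag{1}$$

$$x_1=g^\star(z),\qquad x_2=g^\star(z_S,\tilde z_{\bar S}).\tag{2}$$

Here $(z_S,\tilde z_{\bar S})$ takes its entries in $S$ from $z$ and its other entries from $\tilde z$. Both observations have the same law $p(x_1)$. This is the model of Locatello et al. (2020), except that the $d$ marginals need not be identical.

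**Candidate models.** A candidate has the same form, with a factorized continuous prior $p(\hat z)$ supported on $\hat{\mathcal Z}=\prod_j\hat{\mathcal Z}_j$, a distribution $p(\hat S)$, and a bijection $g:\hat{\mathcal Z}\to\mathcal X$. As in the original paper, the likelihood $q(x_1\mid\hat z)$ and the posterior $q(\hat z\mid x_1)$ are the point masses at $g(\hat z)$ and $g^{-1}(x_1)$.

Every observation $x$ thus has *true factors* $z(x)=g^{\star-1}(x)$ and *learned factors* $\hat z(x)=g^{-1}(x)$.

## 4. Identifiability

We state the theorem in its pointwise form, from which the assertion about aggregate posteriors follows.

**Theorem 1** (Locatello et al., 2020). *In the model (1)–(2), let $g^\star$ be a diffeomorphism, and suppose that independent $S,S'\sim p(S)$ satisfy*

$$\Pr(S\cap S'=\{i\})>0\qquad\text{for every }i\in[d].\tag{3}$$

*Take any candidate that obeys the same assumptions and generates the same $p(x_1,x_2)$. Then there are a permutation $\pi$ of $[d]$ and diffeomorphisms $h_i:\mathcal Z_i\to\hat{\mathcal Z}_{\pi(i)}$ such that*

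$$\hat z_{\pi(i)}(x)=h_i(z_i(x))\qquad\text{for all }x\in\mathcal X,\ i\in[d].\tag{4}$$

*In particular, the aggregate posterior $q(\hat z)=\int q(\hat z\mid x_1)\,p(x_1)\,\mathrm dx_1$ is obtained from $p(z)$ by reparameterizing each coordinate and permuting the indices.*

**Discussion.** Condition (3) has a direct meaning if we view $p(x_2\mid x_1)$ as the transition of a Markov chain: for each $i$, it can happen that exactly factor $i$ survives two steps. The candidate must account for this event. It cannot do so by redrawing all of its own factors, because independent observations almost never have a true factor in common. So observations with a common true factor have a common learned factor, and conversely. This equivalence is all that the proof extracts from the data.

**Relation to prior work.** The original proof reduces to a uniform prior and derives a block-diagonal Jacobian for each fixed $S$. It then assigns a unique candidate subset to each $S$, compares the sizes of intersections, and changes variables. None of these steps is needed here. Arguments based on Jacobians must also pass from a local conclusion to a global one, usually through connectedness (see Matthes et al., 2026). Our argument is global from the start, so priors with disconnected supports need no extra work.

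### 4.1. Relaxing the assumptions

Two subsets of $[d]$ of size $d-k$ can meet in a single point only if $k\ge(d-1)/2$. Thus (3) excludes $k=1$ whenever $d\ge4$. Running the chain for more steps removes this restriction.

A *measurable model* is a model (1)–(2) with three relaxations:

- Each factor has an atomless law on a Borel subset $\mathcal Z_i$ of some Euclidean space.
- The generator is a Borel map $\mathcal Z\to\mathbb R^m$ with a Borel left inverse $x\mapsto z(x)$.
- The set $S$ has an arbitrary law on the subsets of $[d]$.

The model is *separating* if each singleton $\{i\}$ is an intersection of one or more sets in the support of $p(S)$. This is implied by (3), and is analogous to the graphical criterion of Lachapelle et al. (2022).

**Theorem 2.** *Suppose that a separating measurable model with $d$ factors and a measurable candidate with $\hat d$ factors generate the same $p(x_1,x_2)$. Assume that the candidate is separating, or that $\hat d\le d$. Then $\hat d=d$, and there is a permutation $\pi$ such that, for each $i$, the factors $z_i$ and $\hat z_{\pi(i)}$ are almost surely Borel functions of each other.*

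Separation of the true model cannot be dropped. If it fails and $d\ge2$, there are $i\ne l$ such that every possible $S$ containing $i$ also contains $l$. Take uniform factors on $[0,1)$ and replace $z_i$ by $z_i+z_l \bmod 1$. This new factor is kept when $i\in S$, and is a fresh independent uniform variable otherwise. It therefore gives an entangled candidate with the same pair distribution.

## 5. Conclusion

Weakly-supervised identifiability follows from two elementary facts: the pair distribution determines which observations have a common factor, and this relation determines the factors. Both arguments rely on exact equalities. A quantitative version for approximately shared factors would be a natural next step.

## A. Proof of Theorem 1

The pairs with a common true factor and the pairs with a common learned factor form two closed subsets of $\mathcal X^2$:

$$E=\{(x,y): z_i(x)=z_i(y)\text{ for some }i\},\qquad \hat E=\{(x,y):\hat z_j(x)=\hat z_j(y)\text{ for some }j\}.$$

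For any $A\subseteq[d]$, let $P_A$ be the law of the pair (2) with $A$ in place of $S$. Define $\hat P_A$ in the same way for the candidate.

We proceed in four steps:

1. We compute the law of two successive transitions in both models.
2. We deduce that $E=\hat E$.
3. We show that each true factor is a function of a single learned factor.
4. We read off $\pi$ and the $h_i$.

**Step 1.** Draw $x\sim p(x_1)$ and apply the transition $p(x_2\mid x_1)$ twice, giving $x\to x'\to y$. Since $x$ and $x'$ both have law $p(x_1)$, the law of $(x,y)$ is determined by $p(x_1,x_2)$. In the true model, the factors in $S\cap S'$ survive both transitions and all others end as fresh independent draws. The same holds in the candidate, so

$$\sum_{A\subseteq[d]}\Pr(S\cap S'=A)\,P_A=\sum_{A\subseteq[d]}\Pr(\hat S\cap\hat S'=A)\,\hat P_A.\tag{5}$$

**Step 2.** The set $E\setminus\hat E$ is null under every $\hat P_A$. Indeed, if $A\neq\emptyset$, then $\hat P_A(\hat E)=1$. If $A=\emptyset$, the two observations are independent draws from $p(x_1)$, and $E$ is null because the true factors have no atoms.

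By (5) and (3), $E\setminus\hat E$ is null under every $P_{\{i\}}$. Since $P_{\{i\}}(E)=1$, we get $P_{\{i\}}(\hat E)=1$.

For $S=\{i\}$, formula (2) is a continuous map from $\mathcal Z^2$ onto the set of pairs with equal $i$-th true factor. The preimage of $\hat E$ is closed and has probability one, so it is the whole support $\mathcal Z^2$. As $i$ is arbitrary, $E\subseteq\hat E$. Exchanging the two models gives $E=\hat E$.

**Step 3.** Fix $i$, and suppose that $z_i$ is not a function of any single $\hat z_j$. Then for each $j$ there is a value $b_j$ such that $z_i$ is not constant on $\{\hat z_j=b_j\}$. Put $x=g(b_1,\dots,b_d)$, and for each $j$ choose $v^j\in\mathcal X$ with

$$\hat z_j(v^j)=b_j,\qquad z_i(v^j)\ne z_i(x).$$

Since $\mathcal Z$ is a product of infinite sets, we can choose $u\in\mathcal X$ with

$$z_i(u)=z_i(x),\qquad z_l(u)\notin\{z_l(v^1),\dots,z_l(v^d)\}\quad\text{for all }l\neq i.$$

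Then $(u,x)\in E=\hat E$, so $\hat z_j(u)=b_j$ for some $j$. For this $j$ we have $(u,v^j)\in\hat E=E$. But $u$ and $v^j$ differ in every true factor, a contradiction.

**Step 4.** We now have $z_i=\psi_i(\hat z_{\pi(i)})$ on $\mathcal X$, for some functions $\psi_i$ and some map $\pi:[d]\to[d]$. If $\pi$ missed an index $j$, changing $\hat z_j$ alone would leave $z$ unchanged, although $g^{\star-1}\circ g$ is injective. So $\pi$ is a permutation.

Up to this permutation, the bijection $g^{\star-1}\circ g$ is the product of the maps $\psi_i$, so each $\psi_i$ is a bijection. Both $\psi_i$ and $h_i=\psi_i^{-1}$ are smooth, being components of $g^{\star-1}\circ g$ and of its inverse with the other arguments held fixed. This proves (4). Finally, $q(\hat z)$ is the law of $\hat z(x_1)$, which is the image of $p(z)$ under (4). $\qquad\blacksquare$

**Final remarks.** Smoothness served only to make the $h_i$ and their inverses smooth. If the generators are homeomorphisms, the same proof gives homeomorphisms $h_i$. The law of the shared set is identified as well: almost surely $S=\{i:z_i(x_1)=z_i(x_2)\}$, and likewise for $\hat S$, so $\hat S$ has the law of $\pi(S)$.

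## B. Proof of Theorem 2

We repeat the argument with a longer chain, and choose the $d+2$ points at random.

**Step 1.** Consider all intersections of one or more sets in the support of $p(\hat S)$, and let $B_1,\dots,B_r$ be the minimal nonempty ones. They are pairwise disjoint by minimality. Hence the blocks $w_j=\hat z_{B_j}$ are independent and atomless under $p(x_1)$. Define $E$ as before, and let $\hat E$ now be the set of pairs that agree in some $w_j$.

Apply the transition $n=2^{\max(d,\hat d)}$ times. This gives (5) with $n$-fold intersections. Every $P_{\{i\}}$ has positive weight on the left, and every $\hat P_{B_j}$ has positive weight on the right. Moreover, every nonempty set of positive weight on the right contains some $B_j$.

As in Appendix A, $E\setminus\hat E$ is null for the right side and $\hat E\setminus E$ is null for the left side. Therefore

$$P_{\{i\}}(\hat E)=1\quad\text{for all }i,\qquad \hat P_{B_j}(E)=1\quad\text{for all }j.\tag{6}$$

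In particular, $r\ge1$.

**Step 2.** Let $\kappa_j(b,\cdot)$ be the conditional law of an observation given $w_j=b$. Then $\hat P_{B_j}$ is the law of $(x,v)$ with $x\sim p(x_1)$ and $v\sim\kappa_j(w_j(x),\cdot)$. The law $P_{\{i\}}$ has the same description with $z_i$ in place of $w_j$.

Fix $i$, and suppose that there is no $j$ for which $z_i$ is almost surely a Borel function of $w_j$. Let $N_j$ be the set of $b$ for which the law of $z_i$ under $\kappa_j(b,\cdot)$ is not a point mass. Then $\Pr(w_j\in N_j)>0$ for every $j$.

Draw $x\sim p(x_1)$. Given $x$, draw $v^1,\dots,v^r,u$ independently, with $v^j\sim\kappa_j(w_j(x),\cdot)$ and with $u$ from the conditional law given $z_i=z_i(x)$. We have three facts:

- By independence of the blocks, with positive probability $w_j(x)\in N_j$ for all $j$. Hence, with positive probability, $z_i(v^j)\ne z_i(x)=z_i(u)$ for all $j$.
- Almost surely $z_l(u)\ne z_l(v^j)$ for all $l\ne i$ and all $j$, because $z_l(u)$ is atomless and independent of $v^j$.
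- Almost surely $w_j(u)=w_j(x)$ for some $j$, by (6).

So for some $j$, the event that $w_j(u)=w_j(x)$ and $(u,v^j)\notin E$ has positive probability. Writing $D_u=\{v:(u,v)\notin E\}$, this probability equals

$$\mathbb E\big[\mathbf 1\{w_j(u)=w_j(x)\}\,\kappa_j(w_j(x),D_u)\big]\le\mathbb E\big[\kappa_j(w_j(u),D_u)\big]=1-\hat P_{B_j}(E)=0,$$

where we used $u\sim p(x_1)$ and (6). This is a contradiction. Hence each $z_i$ is almost surely a Borel function of some block $w_{\pi(i)}$.

**Step 3.** Step 2 used only (6), the conditional description of the laws in (6), and the independence and atomlessness of each family. These properties are symmetric in $z$ and $w$. So each $w_j$ is almost surely a Borel function of some $z_{\sigma(j)}$.

A nonconstant random variable cannot be a function of a variable independent of it. Thus $\sigma(\pi(i))=i$ and $\pi(\sigma(j))=j$, and $r=d$.

If the candidate is separating, the $B_j$ are exactly the singletons of $[\hat d]$. The same is true if $\hat d\le d$, since they are $d$ disjoint nonempty subsets of $[\hat d]$. In both cases $\hat d=d$ and the blocks are the individual learned factors. $\qquad\blacksquare$

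**Final remarks.** It follows that Theorem 1 remains true when (3) is imposed only on the true model. By Theorem 2, the closed set $\{(x,y):z_i(x)=z_i(y)\}$ has probability one under $\hat P_{\{\pi(i)\}}$. By the support argument of Appendix A, it contains every pair that agrees in $\hat z_{\pi(i)}$. Step 4 of that appendix then applies unchanged.
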